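\documentclass{elsarticle}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\begin{frontmatter}

\title{Shaping and stopping sine-Gordon waves by a passive boundary damper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sine-Gordon equation on an interval, with one end fixed and a damper of adjustable gain at the other, is considered
for arbitrary positive parameters. It is proved that a passive (nonnegative) gain of arbitrarily small size steers any
nonzero state with bounded slope and velocity exactly to every sufficiently small positive multiple of any other such
state. If the gain may change sign once, any two such states can be joined exactly. If the passive gain may exceed the
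impedance-matched value, every finite-energy motion can be stopped within a time independent of the initial state, with
the boundary velocity as the only measurement. No constant passive gain stops any motion. For the linearized equation,
the states reachable by an arbitrarily small passive gain are dense among all states whose energy does not exceed the
initial one.
\end{abstract}

\begin{keyword}
boundary control \sep semi-active damping \sep bilinear control \sep finite-time stabilization \sep sine-Gordon equation
\MSC[2010] 93C20 \sep 93B05 \sep 35L71
\end{keyword}

\end{frontmatter}

\section{Introduction}

The subject of this paper is the control of a nonlinear wave by a single damper whose gain varies in time. Such
actuators are called semi-active and have long been used in vibration control \cite{Karnopp}. The force is
$u=-g(t)y$, where $y$ is the velocity at the point of attachment. It vanishes whenever this point is at rest, and for
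$g\ge0$ it can only remove energy.

The speed-gradient method \cite{F96} leads to control laws of the same form, with a gain of either sign. Dolgopolik,
Fradkov and Andrievsky used such laws at the boundary of the sine-Gordon model to regulate its energy, first by state
feedback \cite{DFA18} and then, for a sufficiently weak nonlinearity, by output feedback \cite{DFA}. Their motivation is
the shaping of oscillations, of which the energy is only one parameter. This raises the question of how much of the wave
the same actuator can control. A second question is raised in the last remark of \cite{DFA}. It is suggested there that
a bounded gain should be unable to bring the system to rest in finite time, and the convergence theorem of that paper
assumes that this does not happen.

With $g$ as the input the system is bilinear. For bounded control operators there is a general obstruction to exact
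bilinear controllability, due to Ball, Marsden and Slemrod \cite{BMS} and extended to nonlinear waves in \cite{CT}. The
positive results for wave equations that we know concern coefficients acting inside the domain. Khapalov
\cite{Khapalov} reached nonnegative equilibria approximately by varying a distributed load and a damping gain. Ouzahra
\cite{Ouzahra} obtained approximate and exact results with a control depending on space and time. With finitely many
scalar controls, local exact controllability was proved by Beauchard \cite{Beauchard}, and global approximate
controllability results were obtained in \cite{BMS,Pozzoli,BPP}. For nonlinear Schr\"odinger equations, global exact
controllability with several scalar controls was recently proved in \cite{Nersesyan}.

As for passive gains, time-dependent damping inside the domain can produce very fast decay \cite{GGH}. Extinction in
finite time is classical for the linear string with a matched boundary damper; see \cite{Majda} for such disappearing
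solutions. That effect relies on the absence of dispersion, and it is lost for the sine-Gordon equation.

In this paper both questions are answered for all positive values of the parameters. Call a state \emph{Lipschitz} if
its slope and velocity are bounded. The results are as follows.
\begin{enumerate}
\item An arbitrarily small passive gain steers any nonzero Lipschitz state exactly to every sufficiently small positive
multiple of any other one (Theorem~\ref{ThShape}).
\item An arbitrarily small gain with one change of sign joins any two nonzero Lipschitz states exactly
(Theorem~\ref{ThExact}).
\item A passive gain that may exceed the matched value, by however little, stops every finite-energy motion in a fixed
time. It can be computed from the boundary velocity alone (Theorem~\ref{ThStop}). Extinction can also occur in the
closed loop of \cite{DFA} (Remark~\ref{RemLoop}).
\item For the linearized equation, energy is the only obstruction to approximate controllability by an arbitrarily small
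passive gain (Theorem~\ref{ThBall}).
\end{enumerate}
To our knowledge, global exact controllability of a wave equation by one scalar multiplicative control of arbitrarily
small size has not been established before.

Several ingredients are known. The scheme of damping, controlling locally and reversing time is standard for additive
controls \cite{DLZ}, and so are estimates in which $x$ and $t$ exchange roles \cite{Zuazua}. In our problem the control
has no effect at the origin, so the local step is performed along a specially constructed trajectory, in the spirit of
Coron's return method \cite{Coron}. The main work is to attract every nonzero Lipschitz state to this trajectory, up to a
scalar factor and in the uniform norm. This is done by modulating the losses at twice the frequency of one mode, which is
a form of parametric resonance.

Section~\ref{SecProblem} contains the formulation of the problem and the basic estimates. The control algorithm is
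constructed in Section~\ref{SecAlgorithm}, and the exact results are proved in Section~\ref{SecProperties}. Energy
losses are studied in Section~\ref{SecLosses}.

\section{Problem Formulation}
\label{SecProblem}

Let $k>0$ and $\beta>0$ be arbitrary. The plant and the damper are described by
\begin{gather}
 z_{tt}-kz_{xx}+\beta\sin z=0,\quad x\in(0,1),\qquad z(t,0)=0, \label{SG}\\
 z_x(t,1)=u(t),\qquad y(t)=z_t(t,1),\qquad u(t)=-g(t)y(t). \label{BC}
\end{gather}
A \emph{state} is a pair $(z,z_t)\in H^1(0,1)\times L^2(0,1)$ with $z(0)=0$. It is \emph{Lipschitz} if $z_x$ and $z_t$
are essentially bounded. A \emph{gain} is a measurable function $g$ on an interval $[0,T]$ with values in a compact
subset of $(-1/\sqrt k,\infty)$. The matched value is $g=1/\sqrt k$. The energy
$$
 H=\int_0^1\Big(\frac{z_t^2}{2}+k\frac{z_x^2}{2}+\beta(1-\cos z)\Big)dx
$$
satisfies $\dot H=-kgy^2$, and a gain is called \emph{passive} if $g\ge0$. We say that $g$ \emph{steers} $A$ to $B$ if
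the solution with initial state $A$ has the state $B$ at time $T$. The problem is to find which transitions are possible
under the constraint $0\le g\le\gamma$, or $|g|\le\gamma$, where $\gamma>0$ is given.

Taking $\sqrt k\,t$ as the new time replaces $(k,\beta,g)$ by $(1,\beta/k,\sqrt k\,g)$. Therefore \emph{we put $k=1$
everywhere except in the statements of the theorems}.

Extend $z$ to $[-1,1]$ as an odd function and set $p=z_t+z_x$. Then $p(t,\pm1)=u(t)\pm y(t)$, and
\eqref{SG}--\eqref{BC} is the case $a=1$ of the system
\begin{equation}\label{Transport}
\begin{gathered}
 p_t-p_x=-f_a(z),\qquad z(t,x)=\frac12\int_{-x}^xp(t,\xi)\,d\xi,\\
 p(t,1)=-R(t)\,p(t,-1),\qquad R=\frac{1-g}{1+g},
\end{gathered}
\end{equation}
where $f_a(z)=\beta\sin(az)/a$ and $f_0(z)=\beta z$. The equation is understood in integral form along almost every
characteristic $x+t=\mathrm{const}$. States are identified with functions $p\in L^2(-1,1)$, and Lipschitz states with
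$p\in L^\infty(-1,1)$.

The norm of $L^r(-1,1)$ is denoted by $\|\cdot\|_r$. We also use the inner product
$$
 (p,q)=\frac12\int_{-1}^1pq\,dx+\beta\int_0^1z_pz_q\,dx,
$$
where $z_p,z_q$ are the corresponding displacements, and its norm $\|\cdot\|$. Thus $\|p\|^2/2$ is the energy of the
linearized equation. One has
\begin{equation}\label{Norms}
 |z_p|\le\tfrac12\|p\|_1\le\|p\|,\qquad \|p\|_1^2\le8H,\qquad |(p,q)|\le C\|p\|_1\|q\|_\infty .
\end{equation}

Let $N^a_gp$ be the state at time $T$ of the solution of \eqref{Transport} with initial state $p$. Write $N_g=N^1_g$ and
$M_g=N_g^0$, and note that $N_g(ap)=aN_g^ap$. The flow for $a=0$, $g=0$ is denoted by $S(t)$, and the output of
$S(t)p$ by $y_p$.

\begin{lemma}\label{LemBasic}
System \eqref{Transport} has a unique solution for every initial state $p$ and every gain. The following statements hold
with constants depending only on $\beta$, $T$ and a compact set containing the values of $g$.
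\begin{enumerate}
\item[(a)] $\sup_t\|p(t)\|_r+\|y\|_{L^r(0,T)}\le C\|p\|_r$ for $r=1,2,\infty$, and
$\|N_gp-M_gp\|_\infty\le C\|p\|_1^3$.
\item[(b)] $\|M_gp\|_\infty\le\Pi(g)\|p\|_\infty+C\|p\|_1$, where
$$
 \Pi(g)=\esssup_{0<\tau<2}\ \prod_{j\ge0,\ \tau+2j<T}|R(\tau+2j)|.
$$
\item[(c)] The map $(a,p,g)\mapsto N_g^ap$ is smooth when states and gains carry the $L^\infty$ norms.
\item[(d)] If $y$ is the output of the sine-Gordon solution, then
$$
 (N_gp,S(T)q)=(p,q)-\int_0^Tg\,y\,y_q\,dt+O(\|p\|_1^3\|q\|).
$$
For $r=1,2$ and $1/r+1/r'=1$,
$$
 (M_gp,S(T)q)=(p,q)-\int_0^Tg\,y_py_q\,dt+O(\|g\|_\infty^2\|p\|_r\|q\|_{r'}).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Follow the characteristic backwards from $(t,x)$, jumping from $x=1$ to $x=-1$ whenever it meets the boundary. This
represents $p(t,x)$ as an initial value multiplied by the values of $-R$ at the jumps, plus an integral of $f_a(z)$
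weighted by partial products of the same kind. Substitution into the formula for $z$ gives an equation
$z=\mathcal Tz$ in $C([0,T]\times[-1,1])$ with
$$
 \|(\mathcal Tz-\mathcal T\tilde z)(t)\|_\infty\le C\int_0^t\|(z-\tilde z)(\tau)\|_\infty\,d\tau .
$$
Hence $\mathcal T$ is a contraction in an exponentially weighted norm, and Gronwall's inequality gives
$|z|\le C\|p\|_1$. The representation now yields (b) and the first part of (a). The second part follows in the same way
from $|\sin z-z|\le|z|^3$. The representation is polynomial in $(R,p)$ and smooth in $(a,z)$, so (c) follows from the
implicit function theorem.

These arguments use only the boundedness of $R$. They also allow a given function of $t$ to be added to the boundary
condition, its $L^r$ norm being added to $\|p\|_r$.

Let $w$ be the displacement of $S(t)q$. Integrating $(\partial_t-\partial_x)(p\cdot S(t)q)$ over a rectangle gives
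$$
 \frac{d}{dt}(p(t),S(t)q)=u\,y_q+\int_0^1(\beta z-f_a(z))w_t\,dx,
$$
which proves the first formula in (d). The energy identity is justified in the same way. For $a=0$ the difference
$p(t)-S(t)p$ solves the problem with zero gain, zero initial state and $2u$ added to the boundary condition. Hence
$\|y-y_p\|_{L^r}\le C\|u\|_{L^r}\le C\|g\|_\infty\|p\|_r$, and the second formula follows.
\end{proof}

Put $\check p(x)=p(-x)$; this operation reverses the velocity. The function $p(T-t,-x)$ solves the same differential
equation as $p$, with the two boundary values interchanged. Consequently, if $\|g\|_\infty<1$,
\begin{equation}\label{Reverse}
 g\text{ steers }A\text{ to }B\quad\Longrightarrow\quad -g(T-\cdot)\text{ steers }\check B\text{ to }\check A .
\end{equation}
In particular, such gains never steer a nonzero state to zero. Also, $S(t)$ is a unitary group, and each $S(t)$ is
bounded in the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$.

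\begin{lemma}\label{LemSide}
\begin{enumerate}
\item[(a)] For every $\delta>0$ there is $\delta'>0$ such that every finite-energy solution of \eqref{SG} with
$\int_0^4(u^2+y^2)\,dt\le\delta'$ has $H\le\delta$ at time $4$.
\item[(b)] Two solutions of \eqref{SG}--\eqref{BC} on $[0,4]$ with $|z|\le\pi/2$, the same gain and the same output have
the same final state.
\item[(c)] $\|p\|_1\le C\int_0^4|y_p|\,dt$ for every state $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=\{0\le x\le1,\ 1-x\le t\le3+x\}$, a set containing $[1,3]\times[0,1]$. If $e_{tt}-e_{xx}+Ve=0$ with
$|V|\le\beta$, then on $D$, with $d=1-x$,
\begin{multline}\label{Side}
 e(t,x)=\frac{e(t-d,1)+e(t+d,1)}2-\frac12\int_{t-d}^{t+d}e_x(\tau,1)\,d\tau\\
 +\frac12\int_x^1\int_{|\tau-t|<\xi-x}(Ve)(\tau,\xi)\,d\tau\,d\xi .
\end{multline}
Gronwall's inequality in $x$ gives $\sup_D|e|\le C(\sup|e(\cdot,1)|+\|e_x(\cdot,1)\|_{L^1(0,4)})$.

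(a) Take solutions $z_n$ with $u_n,y_n\to0$ in $L^2(0,4)$. Since the sine is bounded, integration along characteristics
shows that their initial states are bounded in $L^2$. Along a subsequence, $z_n(\cdot,1)$ therefore tends uniformly to a
constant $c$. Let $w''=\beta\sin w$, $w(1)=c$, $w'(1)=0$. The estimate above gives $z_n\to w$ uniformly on $D$, so
$w(0)=0$. The first integral $w'^2/2-\beta(1-\cos w)$ is nonnegative at $x=0$ and nonpositive at $x=1$. Hence $w'(0)=0$
and $w=0$. Integration along characteristics over $[1,3]$ now gives $p_n(1,\cdot)\to0$ in $L^2$. Since $\dot H=uy$, the
energy at time $4$ tends to zero.

(b) The difference $e$ of the solutions satisfies \eqref{Side} with $V\ge0$, $e_x(t,1)=0$ and $e(t,1)=c$. If $c\ne0$,
successive approximation gives $e/c\ge1$ on $D$, contrary to $e(t,0)=0$. Thus $e=0$ on $D$. The states agree at time $2$,
and hence at time $4$.

(c) Apply the estimate to $e=z-c\cosh(\sqrt\beta(1-x))$, where $c=z(0,1)$. It gives $\sup_D|e|\le C\int_0^4|y_p|$.
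Taking $x=0$ bounds $|c|$, and hence $\sup_D|z|$, in the same way. Integration along characteristics bounds
$\|S(1)p\|_1$, and $S(-1)$ is bounded in this norm.
\end{proof}

For a constant gain $g_0\in(0,1]$ the energy lost on an interval is at least $(g_0/2)\int(u^2+y^2)\,dt$. Applying
Lemma~\ref{LemSide}(a) to consecutive intervals of length $4$, one obtains
\begin{equation}\label{Drain}
 H(t)\le\delta\quad\text{for}\quad t\ge4+8H(0)/(g_0\delta').
\end{equation}

\section{Reference Mode and Control Algorithm}
\label{SecAlgorithm}

The algorithm is designed for the linearized equation. It uses two gains. The first creates a component along a chosen
mode, and the second increases this component relative to everything else.

\subsection{Choice of the Reference Mode}

For $j\in\mathbb Z$ put
$$
 \kappa_j=(j+\tfrac12)\pi,\qquad\omega_j=\kappa_j\sqrt{1+\beta/\kappa_j^2}=\kappa_j+\theta_j .
$$
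The $\omega_j$ are uniformly separated and $\omega_{-j-1}=-\omega_j$. For $j\ge0$ the numbers $\theta_j$ are positive and
decrease strictly to zero. The free solutions $\sqrt2\,\omega_j^{-1}\sin(\kappa_jx)\cos(\omega_jt+\varphi)$ have norm
one and outputs of amplitude $\sqrt2$, and their states are uniformly bounded in $L^\infty$. Expansion in these solutions
gives
\begin{equation}\label{Fourier}
 y_p(t)=\sum_{j\in\mathbb Z}\hat p_je^{i\omega_jt},\qquad (p,q)=\sum_{j\in\mathbb Z}\hat p_j\hat q_{-j-1},\qquad
 |\hat p_j|\le C\|S(t_0)p\|_1 ,
\end{equation}
where $\hat p_{-j-1}=\overline{\hat p_j}$, the first series converges in $L^2_{\rm loc}$, and $C$ is independent of $j$
and $t_0$.

\begin{lemma}\label{LemFreq}
For each $\nu\ne0$ the equation $\omega_j+\omega_l=\nu$ has finitely many solutions. There is $n\ge0$ such that
$\theta_n<1/2$, the only solution for $\nu=2\omega_n$ is $j=l=n$, and the nonzero numbers $\omega_j+\omega_l-\nu$ with
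$\nu\in\{0,\pm2\omega_n\}$ are bounded away from zero.
\end{lemma}

\begin{proof}
One has $\omega_j+\omega_l=(j+l+1)\pi+\theta_j+\theta_l$. If these sums tend to $\nu$ along a sequence of distinct pairs,
then $|j|,|l|\to\infty$, so $\nu\in\pi\mathbb Z$. If they equal $\nu$, then eventually $\theta_j+\theta_l=0$, whence
$l=-j-1$ and $\nu=0$. This proves the first statement.

Only finitely many $\theta_j$ have modulus at least $1$. Take $n$ so large that $\theta_n<1/2$ and none of them is
congruent modulo $\pi$ to a point of $(0,2\theta_n)$. Suppose $\omega_j+\omega_l=2\omega_n$ with $l\ge j$. Then $l\ge n$,
and $\theta_j$ is congruent to $2\theta_n-\theta_l\in(0,2\theta_n)$. Hence $|\theta_j|<1$ and the congruence is an
equality. Thus $j\ge0$ and $\kappa_j+\kappa_l=2\kappa_n$. Strict convexity of $\sqrt{\kappa^2+\beta}$ gives $j=l=n$. The
last statement follows from $2\omega_n\notin\pi\mathbb Z$ and the separation of the frequencies.
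\end{proof}

Fix this $n$ and write $\omega=\omega_n$, $\theta=\theta_n$, $T_\omega=2\pi/\omega$. Let $\Phi$ and $\Psi$ be the
orthonormal states with outputs
$$
 y_\Phi=\sqrt2\sin\omega t,\qquad y_\Psi=\sqrt2\cos\omega t .
$$
The state $\Phi$ has zero velocity, so $\check\Phi=\Phi$.

A damper has little effect near the zeros of the output. The next lemma shows that these instants are not needed.

\begin{lemma}\label{LemObs}
For some $\eta>0$ the set $E=\{t\in[0,4]:|y_\Phi(t)|\ge\eta\}$ satisfies
\begin{equation}\label{Obs}
 \|p\|_1\le C\int_E|y_p|\,dt\quad\text{for all states }p .
\end{equation}
If $t_0\in T_\omega\mathbb Z$ and a linear functional $\ell$ satisfies $|\ell(q)|\le K\|S(t_0)q\|_1$, then
$\ell(q)=\int v\,y_\Phi y_q\,dt$ for some $v$ supported in $t_0+E$ with $\|v\|_\infty\le CK$. The constant $C$ is
independent of $t_0$.
\end{lemma}

\begin{proof}
Integration along one characteristic gives $|y_p(t)+y_p(t+2)|\le C\|p\|_1$ for almost all $t\in[0,2]$. Since
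$0<|\sin2\omega|\le|\sin\omega t|+|\sin\omega(t+2)|$, for small $\eta$ at least one of $t$, $t+2$ belongs to $E$. With
$Z=[0,4]\setminus E$, Lemma~\ref{LemSide}(c) therefore gives
$$
 \|p\|_1\le C\int_0^4|y_p|\,dt\le2C\int_E|y_p|\,dt+C'|Z|\,\|p\|_1 .
$$
The measure $|Z|$ tends to zero with $\eta$, which proves \eqref{Obs}. It follows that
$|\ell(q)|\le CK\|y_q\|_{L^1(t_0+E)}$. By the Hahn--Banach theorem, $\ell(q)=\int_{t_0+E}w\,y_q\,dt$ with
$\|w\|_\infty\le CK$. Take $v=w/y_\Phi$.
\end{proof}

\subsection{The Rectifying Gain and the Filtering Gain}

Fix $\gamma\in(0,1/2]$ and a sign $s=\pm1$. The case $s=-1$ will be used in reversed time.

\begin{lemma}[rectifying gain]\label{LemRect}
There are $T_1>0$ and $c_0\in(0,1/4]$ with the following property. If $|(p,\Phi)|<c_0\|p\|_1$, then some gain on
$[0,T_1]$ satisfies
$$
 0\le sg\le\gamma,\qquad\|M_gp\|\le\tfrac32\|p\|,\qquad|(M_gp,\Phi)|\ge4c_0\|p\|_1 .
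$$
\end{lemma}

\begin{proof}
Let $T_1\ge4$ be a multiple of $T_\omega$. By \eqref{Obs}, the integral of $y_py_\Phi$ over one of the two sets
$E\cap\{\pm y_py_\Phi>0\}$ has modulus at least $c\|p\|_1$, where $c>0$ is independent of $p$. Put $g=s\varepsilon$ on
that set and $g=0$ elsewhere. Lemma~\ref{LemBasic}(d) gives $\|M_gp\|\le(1+C\varepsilon)\|p\|$ and
$$
 |(M_gp,\Phi)-(p,\Phi)|\ge(c\varepsilon-C\varepsilon^2)\|p\|_1 .
$$
Fix a small $\varepsilon>0$, and then choose $c_0$ with $5c_0\le c\varepsilon-C\varepsilon^2$.
\end{proof}

We shall use the surjective mapping theorem of Graves \cite{Graves} in the following form. Let $G(x,v)$ be a $C^1$ map
between Banach spaces, and let $D_vG(x_0,v_0)$ be onto. Then $D_vG$ is onto nearby. Moreover, for $(x,w)$ near
$(x_0,G(x_0,v_0))$ the equation $G(x,v)=w$ has a solution $v$, which tends to $v_0$ as $(x,w)$ tends to that point.

\begin{lemma}[filtering gain]\label{LemFilter}
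There are a gain $g$ on some interval $[0,T]$, with $0\le sg\le\gamma$, and numbers $0<\rho<\mu<\lambda$ such that:
\begin{enumerate}
\item[(a)] $M_g\Phi=\lambda\Phi$, $\Pi(g)\le\rho$, and $\|M_gq\|\le\rho\|q\|$ whenever $(q,\Phi)=0$;
\item[(b)] $|(M_gp,\Phi)|\ge\mu|(p,\Phi)|$ whenever $|(p,\Phi)|\ge c_0\|p\|_1$;
\item[(c)] if $s=1$, then $\lambda<1$, and there are $\zeta,b_0>0$ such that the sets
$$
 U_b=\{b(\Phi+e):\|e\|_\infty<\zeta\},\qquad b>0,
$$
have the following property. For $b\le b_0$, the sine-Gordon system can be steered from any point of $U_b$ to any point
of $U_{\lambda b}$ in time $T$ by a gain with values in $[0,\gamma]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: averaging.} Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. Let $T\ge16$
be a large even multiple of $T_\omega$, and set
$$
 h_0(t)=\chi(t/T)(2s+\cos2\omega t),\qquad\sigma=\int_0^T\chi(t/T)\,dt\ge T/2 .
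$$
In Steps 1 and 2 the constants do not depend on $T$. Define $Q_h$ by $(Q_hp,q)=\int_0^Th\,y_py_q\,dt$, and insert
\eqref{Fourier}. By Lemma~\ref{LemFreq}, separating the terms with $\omega_j+\omega_l\in\{0,\pm2\omega\}$ that do not
oscillate gives
\begin{equation}\label{Gram}
 (Q_{h_0}p,q)=\sigma\Big(2s(p,q)-\tfrac12(p,\Phi)(q,\Phi)+\tfrac12(p,\Psi)(q,\Psi)\Big)
 +\sum_{j,l}K_{jl}\hat p_j\hat q_l .
\end{equation}
Here $K_{jl}=K_{lj}$ is a combination of the integrals $\int\chi(t/T)e^{i\Omega t}dt$ with
$\Omega=\omega_j+\omega_l-\nu\ne0$, $\nu\in\{0,\pm2\omega\}$. Each of them is bounded by $C/(T\Omega^2)$. By
Lemma~\ref{LemFreq} and the separation of the frequencies, $\sup_j\sum_l|K_{jl}|\le C/T$. The last sum in \eqref{Gram}
is therefore at most $CT^{-1}\|p\|\|q\|$ by Schur's test. For $p=\Phi$ it is at most $CT^{-1}\|S(T/2)q\|_1$ by
\eqref{Fourier}.

\emph{Step 2: an exact eigenvector of $Q_h$.} Let $\mathcal V=L^\infty(T/2+E)$, its elements being extended by zero.
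Lemma~\ref{LemObs} gives $v_0\in\mathcal V$ with $\|v_0\|_\infty\le C/T$ such that $h=h_0+v_0$ satisfies
\begin{equation}\label{Eigen}
 Q_h\Phi=\sigma(2s-\tfrac12)\Phi .
\end{equation}
The operator $Q_{v_0}$ has norm $O(1/T)$, since $E$ lies in an interval of length $4$. Further, uniformly in $\tau$,
$$
 \sum_j\chi\Big(\frac{\tau+2j}T\Big)=\frac\sigma2+O(1),\qquad
 \sum_j\chi\Big(\frac{\tau+2j}T\Big)\cos2\omega(\tau+2j)=O(1).
$$
The second relation follows by summation by parts, because $e^{4i\omega}\ne1$. We can thus fix $T$ so large that
$\|v_0\|_\infty<1/2$ and
\begin{equation}\label{Gap}
 (Q_hq,q)\ge\sigma(2s-\tfrac18)\|q\|^2\ \text{ if }(q,\Phi)=0,\qquad
 2\sum_jh(\tau+2j)\ge\sigma(2s-\tfrac18).
\end{equation}
Since $sh_0\ge1$ on $T/2+E$, one has $s(h_0+v)\ge0$ for all $v\in\mathcal V$ near $v_0$.

\emph{Step 3: an exact eigenvector of $M_g$.} By Lemma~\ref{LemBasic}(c,d), the map
$$
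 G(\varepsilon,v)=\varepsilon^{-1}\big(\Phi-S(-T)M_{\varepsilon(h_0+v)}\Phi\big)\in L^\infty,\qquad v\in\mathcal V,
$$
extends smoothly to $\varepsilon=0$, with $G(0,v)=Q_{h_0+v}\Phi$. The map $v\mapsto Q_v\Phi$ is onto $L^\infty$: for
$e\in L^\infty$, apply Lemma~\ref{LemObs} to $\ell(q)=(e,q)$. Graves' theorem gives $v_\varepsilon\to v_0$ with
$G(\varepsilon,v_\varepsilon)=G(0,v_0)$. For small $\varepsilon>0$ put $g=\varepsilon(h_0+v_\varepsilon)$ and
$$
 \lambda=1-\varepsilon\sigma(2s-\tfrac12),\qquad\mu=1-\varepsilon\sigma(2s-\tfrac38),\qquad
 \rho=1-\varepsilon\sigma(2s-\tfrac14).
$$
Then $M_g\Phi=\lambda\Phi$. Moreover, $S(-T)M_g=I-\varepsilon Q_h+o(\varepsilon)$ in the operator norm induced by
$\|\cdot\|$, and $R=1-2\varepsilon h+o(\varepsilon)$ uniformly. Hence \eqref{Gap} gives the rest of (a).
Lemma~\ref{LemBasic}(d) with $r=1$ and \eqref{Eigen} give $(M_gp,\Phi)=\lambda(p,\Phi)+o(\varepsilon)\|p\|_1$, which
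proves (b).

Fix $\varepsilon$ so small that these conclusions hold, $|g|\le\gamma/2$, and $D_vG(\varepsilon,v_\varepsilon)$ is onto.
Apply Graves' theorem to $((b,p),v)\mapsto N^b_{\varepsilon(h_0+v)}p$ at $((0,\Phi),v_\varepsilon)$. For small $b$, $e$
and $e'$ it gives $v$ near $v_\varepsilon$ with $N^b_{\varepsilon(h_0+v)}(\Phi+e)=\lambda(\Phi+e')$. Multiplication by
$b$ proves (c).
\end{proof}

The \emph{control algorithm} repeats the following step. If the current state satisfies $|(p,\Phi)|<c_0\|p\|_1$, apply
the rectifying gain for $p$. Otherwise apply the filtering gain.

\section{Properties of the Designed Control System}
\label{SecProperties}

\subsection{Convergence to the Reference Mode}

Below, $U_b$ always denotes the sets obtained in Lemma~\ref{LemFilter} for $s=1$.

\begin{proposition}\label{PropConv}
Let $s=1$ and let $\delta>0$ be sufficiently small. From any nonzero Lipschitz state $p$ with $H\le\delta$, finitely many
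steps of the algorithm, followed if necessary by free motion for the time $T_\omega/2$, steer the sine-Gordon system into
some $U_b$ with $b\le C\sqrt\delta$. If $\|p\|_\infty\le K|(p,\Phi)|$, the number of steps is bounded in terms of $K$.
For the linearized equation and $s=\pm1$, the same procedure steers every nonzero Lipschitz state into some $U_b$.
\end{proposition}

\begin{proof}
Put $d=8\delta$ in the nonlinear case and $d=0$ in the linear case. In the former case the energy does not increase. By
\eqref{Norms} and Lemma~\ref{LemBasic}(a), a step therefore takes $p$ to a state $p'$ with
$\|p'-M_gp\|_\infty\le Cd\|p\|_1$. Write
$$
 p=m\Phi+q,\qquad(q,\Phi)=0,\qquad X=\|q\|/|m|,\qquad Y=\|q\|_\infty/|m|,
$$
and use primes for the values after the step.

Before a rectifying step, $|m|<\|p\|/2$. Hence $X>\sqrt3$ and $\|p\|\le2\|q\|/\sqrt3$. For small $d$,
Lemma~\ref{LemRect} gives $|m'|\ge3c_0\|p\|_1>3|m|$ and $\|q'\|\le\|p'\|\le2\|q\|$. Thus $X'$ is finite and
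$X'\le2X/3$. Also $Y'\le C(Y+1)$.

Before a filtering step, $\|p\|_1\le|m|/c_0$. Lemmas~\ref{LemFilter} and \ref{LemBasic}(b) give
\begin{gather*}
 |m'|\ge(\mu-Cd)|m|,\qquad\|q'\|\le\rho\|q\|+Cd|m|,\\
 \|q'\|_\infty\le\rho\|q\|_\infty+C\|q\|+Cd|m| .
\end{gather*}
Since $\rho<\mu$, there is $\vartheta\in[2/3,1)$ such that for all small $d$
$$
 X'\le\vartheta X+Cd,\qquad Y'\le\vartheta Y+CX+Cd .
$$

The first of these inequalities holds for steps of both kinds. Hence eventually $X\le1$, and from then on only filtering
steps occur. It follows that $\limsup Y\le C'd$, with $C'$ independent of the initial state. The number of steps needed
to reach a prescribed level above $C'd$ is bounded in terms of the initial value of $Y$.

If $m>0$ at that moment, the state is $m(\Phi+O(Y))$ in $L^\infty$. If $m<0$, free motion for half a period turns it into
$|m|(\Phi+O(Y+d))$. For small $d$ and a small level, the result belongs to $U_{|m|}$. In the nonlinear case
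$|m|\le C\sqrt\delta$ by \eqref{Norms}.
\end{proof}

Run in reversed time, the algorithm leads from the reference mode to a prescribed shape.

\begin{lemma}\label{LemExit}
Let $B\ne0$ be a Lipschitz state. There are $m,a_1>0$, an $L^\infty$ neighbourhood $\mathcal O$ of $B$ and a gain $g_B$
with values in $[0,\gamma]$ such that, for all $0<a\le a_1$ and $B'\in\mathcal O$, the gain $g_B$ steers the sine-Gordon
system from some point of $U_{am}$ to $aB'$.
\end{lemma}

\begin{proof}
Proposition~\ref{PropConv} with $s=-1$ gives a gain $g$ on some $[0,T]$, with values in $[-\gamma,0]$, such that
$M_g\check B\in U_m$. The set $U_m$ is open. By Lemma~\ref{LemBasic}(c), $N_g^a\check B'\in U_m$ for small $a$ and $B'$
near $B$. Equivalently, $N_g(a\check B')\in U_{am}$. Since $U_{am}$ is invariant under $p\mapsto\check p$,
\eqref{Reverse} shows that $g_B=-g(T-\cdot)$ has the required property.
\end{proof}

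\subsection{Exact Controllability}

\begin{theorem}\label{ThShape}
Let $k,\beta,\gamma>0$, and let $A$ and $B$ be nonzero Lipschitz states. There is $a_0>0$ such that for every
$a\in(0,a_0]$ some gain with $0\le g\le\gamma$ steers the system \eqref{SG}--\eqref{BC} from $A$ to $aB$.
\end{theorem}

\begin{proof}
One may assume that $\gamma\le1/2$. By \eqref{Drain} and \eqref{Reverse}, the constant gain $\gamma$ leads from $A$ to a
nonzero Lipschitz state of arbitrarily small energy. Proposition~\ref{PropConv} then leads to a point of some $U_b$ with
$b\le b_0$.

Choose $\eta>0$ with $\eta\|\Phi\|_\infty<\zeta$ and $\lambda(1+\eta)<1$. By Lemma~\ref{LemFilter}(c), from that point
one can reach $b'\Phi$ for every $b'\in[\lambda b,\lambda(1+\eta)b]$. After $j$ repetitions one can reach $b'\Phi$ for
every $b'\in[\lambda^jb,\lambda^j(1+\eta)^jb]$. For large $j$ consecutive intervals overlap, so they cover some interval
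$(0,b_1]$. One more application of Lemma~\ref{LemFilter}(c) shows that every point of $U_{b'}$ is reachable when
$b'\le\lambda b_1$. It remains to apply Lemma~\ref{LemExit}.
\end{proof}

\begin{theorem}\label{ThExact}
Let $k,\beta>0$ and $0<\gamma<1/\sqrt k$. The set of states of \eqref{SG}--\eqref{BC} reachable from a nonzero Lipschitz
state by gains with $|g|\le\gamma$ is exactly the set of all nonzero Lipschitz states. Every such transition can be made
by a gain that is nonnegative up to some instant and nonpositive afterwards.
\end{theorem}

\begin{proof}
Reachable states are Lipschitz by Lemma~\ref{LemBasic}(a) and nonzero by \eqref{Reverse}. Conversely, let $A$ and $B$ be
nonzero Lipschitz states. By Theorem~\ref{ThShape}, passive gains steer both $A$ and $\check B$ to $a\Phi$ for the same
small $a$. Apply the first gain, and then the reverse \eqref{Reverse} of the second.
\end{proof}

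\begin{remark}
Both theorems fail for $\beta=0$. In that case $p$ is only transported and multiplied by $-R$, so the measure of its zero
set cannot decrease. The term $\beta\sin z$, which has to be small in \cite{DFA}, is thus what makes the system
controllable.
\end{remark}

\subsection{Stopping in a Fixed Time}

\begin{theorem}\label{ThStop}
Let $k,\beta>0$.
\begin{enumerate}
\item[(a)] If $\gamma>1/\sqrt k$, there is $T=T(k,\beta,\gamma)$ such that every finite-energy state of
\eqref{SG}--\eqref{BC} is steered to zero in time $T$ by a gain with $0\le g\le\gamma$. The value $g(t)$ can be chosen to
depend only on $t$ and the past output $y|_{[0,t]}$.
\item[(b)] No nonzero state is steered to zero by a gain with $|g|\le\gamma<1/\sqrt k$, or by a constant gain $g\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use the preceding constructions with the bound $1/2$ on the gain.

\emph{Step 1: a family of states that can be absorbed.} Solve the differential equation in \eqref{Transport} on $[0,d]$,
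$d\le1$, with zero initial state and the boundary condition $p(t,1)=1$. Uniformly in $a$, one has $|z|\le Cd$. Hence
$|p(t,-1)|\le Cd^2$, and $p(d,x)\ge1-Cd^2$ for $x\in(1-d,1)$. The reversed solution $p(d-t,-x)$ ends at zero and
satisfies \eqref{Transport} with $R(t)=-p(d-t,-1)$. Since $\gamma>1$, we can fix $d$ so small that the corresponding gain
$(1-R)/(1+R)$ lies in $[0,\gamma]$. Let $B_a$ be the initial state of the reversed solution. Then $B_a\to B_0\ne0$ in
$L^\infty$ as $a\to0$, and the sine-Gordon system can be steered from $aB_a$ to zero in time $d$.

Apply Lemma~\ref{LemExit} to $B_0$, with $B'=B_a$ and $a=\lambda b/m$. Together with Lemma~\ref{LemFilter}(c), it shows
that for all small $b$ every point of $U_b$ can be steered to zero in a fixed time. It remains to reach such a set in a
bounded time.

\emph{Step 2: reduction of the energy.} Start with $g=1$. Then $p(t,1)=0$, so $\|p(2,\cdot)\|_\infty\le2\beta$ for every
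initial state. By \eqref{Drain}, $H\le\delta$ after a time independent of the initial state. Here $\delta$ is a fixed
small number, for which in particular $|z|\le\pi/2$. Keep $g=1$ for four more units of time. By Lemma~\ref{LemSide}(b),
the output now determines the state, and all later gains will depend on this state only. If it is zero, there is nothing
more to do. Otherwise apply the rectifying gain if necessary. The resulting state $p$ satisfies $|m|\ge c_1\|p\|_1$,
where now $m=(p,\Phi)$ and $c_1>0$ is fixed.

\emph{Step 3: removal of large values.} Restart time at zero. Choose an integer $J\ge\pi/\theta$ and a multiple
$T_2\ge2J+2$ of $T_\omega$. For gains with values in $[0,1]$, the integral of $\beta|\sin z|$ along any characteristic
over $[0,T_2]$ is at most $K\|p\|_1$, where $K$ is fixed.

The characteristic starting from $\xi$ reaches $x=-1$ at the times $t_j=1+\xi+2j$. Suppose that $|p(\xi)|>K\|p\|_1$ and
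that $g=0$ at $t_0,\dots,t_{j-1}$. Then $y(t_j)$ has the sign of $-(-1)^jp(\xi)$, whereas
$$
 y_\Phi(t_j)=(-1)^j\sqrt2\sin(\omega t_0+2j\theta).
$$
Since $0<2\theta<\pi$, the last sine takes both signs for $0\le j\le J$. For each such $\xi$, put $g(t_j)=1$ at the first
$j$ with $m\,p(\xi)\sin(\omega t_0+2j\theta)>0$. Put $g=0$ at all other times.

This gain is measurable, and $m\,g\,y\,y_\Phi\le0$. By Lemma~\ref{LemBasic}(d), the final state $p'$ satisfies
$|(p',\Phi)|\ge|m|-C\|p\|_1^3\ge|m|/2$. Every value exceeding $K\|p\|_1$ in modulus has been absorbed, so
$$
 \|p'\|_\infty\le2K\|p\|_1\le(4K/c_1)|(p',\Phi)| .
$$
Proposition~\ref{PropConv} now leads to a set $U_b$ with $b\le C\sqrt\delta$ in a bounded time. This proves (a).

(b) The first statement follows from \eqref{Reverse}. For a constant $g\ne1$ the reversed solution has the bounded
reflection coefficient $1/R$, and uniqueness applies again.

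Let $g=1$, and reverse time at the first instant at which the state is zero. The reversed solution has zero initial state
and satisfies $z_x=z_t$ at $x=1$. In the coordinates $\xi=t+1-x$, $\eta=t+x-1$ one has $4z_{\xi\eta}=-\beta\sin z$, with
$z=0$ for $\eta\le0$ and $z_\xi=0$ for $\xi=\eta$. On a small triangle $0\le\eta\le\xi\le d$, therefore,
$$
 z_\xi(\xi,\eta)=-\frac\beta4\int_0^\eta\sin z(\xi,\eta')\,d\eta',\qquad\int_0^\xi\sin z(\xi,\eta)\,d\eta=0 .
$$
Let $Z\le1$ be the maximum of $|z|$ on the triangle. The first formula gives
$|z(\xi,\eta)-z(\eta,\eta)|\le\beta d^2Z/4$. Differentiation of the second gives $|\sin z(\xi,\xi)|\le\beta d^2Z/4$.
Hence $Z\le\beta d^2Z$, and $Z=0$ for small $d$. Thus $u=y=0$ on $[0,d]$, and the reversed solution remains zero up to
time $d$. This contradicts the choice of the first instant.
\end{proof}

\begin{remark}\label{RemLoop}
In the closed loop of \cite{DFA} the gain is $g=\gamma\psi(H(\widehat z)-H^*)$. Here $\psi$ is any continuous function
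with $\psi(0)=0$ and $r\psi(r)>0$ for $r\ne0$, and the observer $\widehat z$ solves \eqref{SG} with
$\widehat z_x+\alpha\widehat z_t=u+\alpha y$ at $x=1$. For all $\alpha,\gamma,H^*>0$ and a suitable $\psi$, this loop has
a solution whose plant component disappears in finite time.

To see this, repeat Step 1 with $a=1$, a small $d\le1/4$ and the boundary value $t^4$ in place of $1$. Then
$|p(t,-1)|\le Ct^6$. After reversal one obtains a nonzero classical solution that vanishes at time $d$ and has a
continuous positive gain $g$. Start the observer from a smooth compatible state with
$\widehat z_t-\widehat z_x\ge K$ on $[1/2,1]$. One has
\begin{gather*}
 (1+\alpha)\widehat p(t,1)+(1-\alpha)\widehat p(t,-1)=2(u+\alpha y),\\
 4\frac{d}{dt}H(\widehat z)=\widehat p(t,1)^2-\widehat p(t,-1)^2,
\end{gather*}
and $|\widehat p(t,-1)|\ge K-\beta d$ on $[0,d]$. For large $K$, the energy $H(\widehat z)$ thus decreases strictly and
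stays above $H^*$. The relation $\gamma\psi(H(\widehat z(t))-H^*)=g(t)$ defines a positive continuous function on a
compact subinterval of $(0,\infty)$, and it extends to an admissible $\psi$. After time $d$ the plant remains at rest.
Hence the hypothesis $H(z(t))\ne0$ of \cite[Theorem~3]{DFA} does not follow from $H(z(0))\ne0$ for general $\psi$.
\end{remark}

\section{Energy Losses at Small Amplitudes}
\label{SecLosses}

The gains of Theorem~\ref{ThShape} dissipate most of the initial energy. We now show that for the linearized equation,
and for approximate steering, the loss can be made arbitrarily small. The reason is that a free motion with finitely many
modes is generically determined, up to a factor, by the sign of its output.

\begin{lemma}\label{LemSign}
There is a dense set of states $B$, invariant under positive scaling, with the following property. If $P$ is a state and
$y_Py_B\ge0$ almost everywhere on $(0,\infty)$, then $P=cB$ for some $c\ge0$.
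\end{lemma}

\begin{proof}
\emph{Step 1: three independent groups of modes.} Put $\beta_0=4\beta/\pi^2$ and $\mathbb K=\mathbb Q(\beta_0)$. For
$j\ge0$ one has $2\omega_j/\pi=\sqrt{(2j+1)^2+\beta_0}$. Call $j$ and $l$ equivalent if
$\omega_j/\omega_l\in\mathbb K$. There are infinitely many classes. For transcendental $\beta_0$ this holds because the
radicands are distinct primes of $\mathbb Q[\beta_0]$. For algebraic $\beta_0$, finitely many classes would put all these
roots in one number field $\mathbb L$. However, $Y^2-(2X+1)^2-\beta_0$ is irreducible in $\mathbb L[X,Y]$. By Hilbert's
irreducibility theorem \cite[Chapter~9]{Lang}, it remains irreducible in $\mathbb L[Y]$ for infinitely many
$X\in\mathbb Z$.

Square roots belonging to distinct square classes of $\mathbb K$ are linearly independent over $\mathbb K$. We can
therefore divide the indices $j\ge0$ into three nonempty sets whose frequencies have independent rational spans. Write
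$p=p_0+p_1+p_2$ for the corresponding decomposition of a state. Let $B$ have finitely many modes, with
$B_0,B_1,B_2\ne0$. Such states are dense.

By Kronecker's theorem, for any $(t_0,t_1,t_2)$ there are $\tau_n\to+\infty$ such that
$S(\tau_n)p\to\sum_iS(t_i)p_i$ for all $p$. Hence the sign condition and Fubini's theorem give
\begin{equation}\label{Sign}
 \Big(\sum_{i=0}^2y_{B_i}(t_i)\Big)\Big(\sum_{i=0}^2y_{P_i}(t_i)\Big)\ge0\quad\text{for almost all }
 (t_0,t_1,t_2)\in\mathbb R^3 .
\end{equation}

\emph{Step 2: proportionality near the zeros.} Let $\Gamma_i\subset\mathbb R^2$ be the essential range of
$(y_{B_i},y_{P_i})$. By \eqref{Sign}, $(\sum\xi_i)(\sum\eta_i)\ge0$ whenever $(\xi_i,\eta_i)\in\Gamma_i$. Each $y_{B_i}$
is continuous and takes both signs. Thus, for some $\delta>0$, the first coordinates of the points of each $\Gamma_i$ are
dense in $(-\delta,\delta)$.

Take $(\xi,\eta),(\xi',\eta')\in\Gamma_i$ with $-\delta<\xi<\xi'<\delta$. Choose points of the other two sets whose first
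coordinates have their sum in $(-\xi',-\xi)$. The sign condition then gives $\eta\le\eta'$. Hence over $(-\delta,\delta)$
the set $\Gamma_i$ lies in the graph of a nondecreasing function $F_i$, with its jumps filled in.

If the $\xi_i$ are points of continuity and $\sum\xi_i=0$, approaching them from the right and from the left gives
$\sum F_i(\xi_i)=0$. Thus
$$
 F_0(-\xi_1-\xi_2)+F_1(\xi_1)+F_2(\xi_2)=0
$$
almost everywhere near the origin. Applying $\partial_{\xi_1}\partial_{\xi_2}$ in the sense of distributions gives
$F_0''=0$ near zero. Consequently all three functions are affine near zero, with a common slope $c\ge0$. After decreasing
$\delta$, the output of $P_i-cB_i$ is almost everywhere constant on $\{|y_{B_i}|<\delta\}$.

\emph{Step 3: unique continuation.} Fix $i$. The function $W=\max\{\delta/2-|y_{B_i}|,0\}$ is almost periodic and has a
positive mean value $\langle W\rangle$. Choose a real trigonometric polynomial $\widetilde W$ with
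$|\widetilde W-W|\le\langle W\rangle/3$. By \eqref{Fourier} and the first statement of Lemma~\ref{LemFreq},
$\langle\widetilde Wy_q^2\rangle=\langle\widetilde W\rangle\|q\|^2$ for all $q$ orthogonal to a certain finite set of
modes. For such $q$ one has $\langle Wy_q^2\rangle\ge\langle W\rangle\|q\|^2/3$. The states whose outputs vanish on
$\{W>0\}$ therefore form a finite-dimensional space.

By Step 2, this space contains $(S(\tau)-I)(P_i-cB_i)$ for all small $\tau$. The functions $e^{i\omega_j\tau}-1$ are
linearly independent on every interval, so $P_i-cB_i$ has finitely many modes. Its output is then analytic and constant
on an open set. Since no frequency is zero, $P_i=cB_i$.
\end{proof}

\begin{theorem}\label{ThBall}
Let $k,\beta,\gamma>0$, and replace $\sin z$ by $z$ in \eqref{SG}. For every finite-energy state $A$, the closure in the
energy norm of the set of states reachable from $A$ by gains with $0\le g\le\gamma$ is the set of all states whose energy
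(for this linear equation) does not exceed that of $A$.
\end{theorem}

\begin{proof}
Reachable states lie in the ball $\|p\|\le\|A\|$. Let $\mathcal C$ be the weak closure of the reachable set. It is weakly
compact and invariant under every $M_g$ with $0\le g\le\gamma$. Since $S(\tau_n)\to I$ strongly for some
$\tau_n\to+\infty$, it is also invariant under $S(t)$ for negative $t$. The function
$F(B)=\max_{P\in\mathcal C}(P,B)$ is continuous.

Let $B$ be a unit vector from the set of Lemma~\ref{LemSign}, and let $P$ attain the maximum. For any $T$, any bounded
$h\ge0$ and small $\varepsilon>0$, one has $(S(-T)M_{\varepsilon h}P,B)\le(P,B)$. Lemma~\ref{LemBasic}(d) gives
$\int_0^Th\,y_Py_B\,dt\ge0$. Hence $y_Py_B\ge0$, and $P=F(B)B$. It follows that
$$
 F(B')\ge F(B)\,(B,B').
$$
By continuity this inequality holds for all unit vectors $B$ and $B'$.

Join two unit vectors by an arc of a great circle of length $\varphi$, and divide it into $N$ equal parts. For large $N$
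one obtains $F(B')\ge F(B)\cos^N(\varphi/N)$. Letting $N\to\infty$ shows that $F$ is constant on the unit sphere. Since
$A\in\mathcal C$, its value is $\|A\|$.

For any unit vector $B$ there are thus reachable states $p_n$ with $(p_n,B)\to\|A\|$ and $\|p_n\|\le\|A\|$. They converge
in norm to $\|A\|B$. So the norm closure of the reachable set contains the sphere through $A$. This closure is invariant
under the operators $M_g$, and hence contains the sphere through each of its points. Finally, repeated application of the
filtering gain with $s=1$ to $\|A\|\Phi$ gives a trajectory whose norm decreases continuously to zero. The closure is
therefore the whole ball.
\end{proof}

\begin{remark}
Let $\|B\|\le\|A\|$ and $\delta>0$. By Theorem~\ref{ThBall} and Lemma~\ref{LemBasic}(a), one passive gain bounded by
$\gamma$ steers the sine-Gordon system from $aA$ to within the distance $a\delta$ of $aB$, for all sufficiently small
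$a>0$. The required smallness of $a$ depends on $A$, $B$, $\gamma$ and $\delta$.
\end{remark}

\section{Conclusions}

A boundary damper with variable gain controls the whole state of the sine-Gordon model, for all positive values of the
parameters. On nonzero Lipschitz states, an arbitrarily small passive gain produces any prescribed shape at a
sufficiently small amplitude, and one change of sign gives global exact controllability. A passive gain whose upper bound
exceeds the matched value stops all finite-energy motions in a fixed time, whereas a gain whose upper bound is below that
value stops none.

The gains constructed here are only measurable and use the exact parameters of the plant. No explicit bound on the control
time and no robustness property have been proved. It remains open whether Theorem~\ref{ThStop}(a) holds for
$\gamma=1/\sqrt k$, and whether Theorem~\ref{ThBall} holds for the sine-Gordon equation itself.

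\end{document}
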